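# Elephant Selection Using One Equality-Testing Bucket: Tight log* Bounds for ℓ_p-Dominant Flows, 1 < p < 2

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Elastic sketch reduces the separation of elephant and mouse flows to selecting the largest flow with one bucket. We determine how well any replacement for its eviction rule can do this. A bucket stores $k$ flow IDs and tests them only for equality, but may use randomness and unlimited auxiliary memory. The packet order is arbitrary and fixed in advance. One flow reaches a known size $T$, and the $p$-th powers of the other flow sizes sum to at most $T^p/K$. For every fixed $1<p<2$, we prove that the margin $K$ required by $k$ cells is polynomially related to the $k$-times iterated logarithm of $T$. For every fixed $K>1$, the optimal number of cells is $\log^* T\pm O(1)$. Deterministic rules need polynomially many cells, and the best previous sampling method uses polylogarithmic space. The lower bound also holds for $p=2$.**

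***Index Terms*— Sketches, network measurements, heavy hitters, counter-based algorithms, lower bounds.**

## I. Introduction

Many measurement systems keep a few large flows in a table and summarize the remaining traffic in a sketch. Their accuracy depends on the rule that decides which flows stay in the table. In the Elastic sketch, Yang *et al.* [1] isolate this decision by asking how a single bucket can select the largest flow of a stream. Their rule, Ostracism, evicts a flow once its negative votes reach $\lambda$ times its positive votes. They note that exact selection is impossible, but do not determine what is possible.

The answer depends on how clearly the elephant stands out. If it holds a majority of the packets, one cell suffices [2]. However, a flow can be far larger than every other flow and still carry a vanishing share of the traffic. We therefore measure dominance in the $\ell_p$ norm: the elephant has at least $T$ packets, and the other flow sizes satisfy $\sum f_i^p\le T^p/K$. We call $K$ the *margin*.

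For example, suppose the $i$-th largest other flow has at most $T/(\gamma i^{\alpha})$ packets, where $\alpha>1/2$. For any $p\in(1,2)$ with $p\alpha>1$, the margin is at least $\gamma^p/\zeta(p\alpha)$, however many flows there are.

Two things can be changed in the Elastic bucket. The first is the rule: with randomization, one cell works at a polylogarithmic margin, while Ostracism needs a polynomial margin. The second is the number of cells: each additional cell takes one more logarithm of the required margin, and no rule does better.

In this paper, we make the following contributions. All of them concern equality-testing buckets and streams fixed in advance. Constants depend only on $p$ unless stated otherwise.

- For $1<p\le2$, we prove that every randomized bucket with $k$ cells needs margin $\Omega((\log^{(k)}T)^{p-1})$, even if it knows $T$ (Theorem 7).
- For $1<p<2$, we propose the **Sortition bucket**. Given $T$, it works with $k$ cells at margin $(C\log^{(k)}T)^C$ (Theorem 8). For every fixed $K>1$, the optimal number of cells is $\log^*T\pm O_{p,K}(1)$ (Theorem 10).
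- For $1<p<2$ and a given bound $U\ge\|f\|_p$, we estimate all flow sizes to within $\epsilon U$ using $\log^*U+\epsilon^{-O(1)}$ cells (Theorem 9).

These results are asymptotic. The constants are large, and we make no experimental claims.

## II. Background and Related Work

### A. Challenges of Selection With One Bucket

Logarithms are to base 2. Let $\log^{(0)}T=T$ and $\log^{(k+1)}T=\max\{1,\log(\log^{(k)}T)\}$. Let $\log^*T$ be the least $k$ with $\log^{(k)}T=1$. We write $f_i$ for the size of flow $i$, and set $r=p-1$.

*Definition 1:* A *$k$-cell bucket* has $k$ cells, each empty or holding one flow ID. It also has an unlimited control state and random coins. For each packet, it learns only which cells match the packet's ID. We call this the *response*. It may then update its state, clear cells, and write the packet's ID into cells. At the end of the stream, it outputs the content of one cell.

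*Definition 2:* Let $T\ge1$ be an integer and $K>1$. A stream is *$(p,T,K)$-dominated* if some flow $e$ has $f_e\ge T$ and $\sum_{i\ne e}f_i^p\le T^p/K$. A bucket *solves $(p,T,K)$-selection* if it outputs $e$ with probability at least $2/3$ on every such stream.

Vote counters are part of the control state. Thus a bucket of the basic Elastic sketch is a deterministic bucket with $k=1$, and the software version evaluated in [1] has $k=7$. A standard adversary argument, of the kind used in [3], [4], limits every deterministic rule.

*Theorem 1:* A deterministic $k$-cell bucket solves $(p,T,K)$-selection only if $(k+1)(T+1)>T^p/K$.

*Proof:* Run the bucket on $(k+1)(T+1)$ distinct IDs. Give each packet one of $k+1$ colors, different from the colors of the packets held when it arrives. Some color has at least $T+1$ packets. Rename the first $T$ of them to one ID $e$. No response changes, and $e$ has left the bucket for good when the next packet of that color arrives. All other flows have size 1, so the stream is dominated if the inequality fails. □

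For randomized rules, the challenge is timing. A bucket can learn that a flow is large only by holding it through its idle periods. A short hold loses the elephant, while a long hold on another flow may last until the elephant has gone.

### B. Existing Methods for Selection

Definition 1 follows the packet counting model of Demaine *et al.* [3] and Bose *et al.* [4]. It includes Misra–Gries [5], Space-Saving [6], and sample-and-hold [7]. The worst-case bounds of [3], [4] measure flows against the stream length, which corresponds to $p=1$.

Stronger guarantees are known when the stream is randomly ordered [3], or when the elephant's packets are uniformly placed [8]. Ben Mazziane *et al.* [9] analyze the Elastic sketch itself on random stationary streams. We make no assumption on the order.

The closest algorithms are pick-and-drop sampling by Braverman and Ostrovsky [10], which handles $p\ge3$, and the sample-and-hold method of Jayaram, Woodruff, and Zhou [11]. The latter finds $\ell_p$ heavy hitters for $p\le2$ in polylogarithmic space, by keeping separate groups of counters for different ages. It covers $p=2$ and needs no bound on the norm. For $p<2$ and a known bound, we reduce the number of stored IDs to the optimal $\log^*$.

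We borrow sampling and holding from [7], [10], [11]. Choosing a random dyadic time scale is familiar from Drucker's work on prediction [12]. Medium-sized decoy flows are used in [11] to defeat particular rules. Our nested decoys defeat every rule. To our knowledge, no lower bound growing with $T$ was known for randomized buckets at constant margin and $p\le2$.

The restriction to equality tests is essential. BPTree [13] hashes the IDs and finds an $\ell_2$-dominant flow in a constant number of words, so our lower bound separates the two models. Likewise, our bounds concern the stream that reaches one bucket. They do not describe how a random hash function divides a stream among many buckets.

## III. Sortition Buckets

Fix $1<p<2$, and suppose we are given $U\ge\max\{1,\|f\|_p\}$. We identify each packet with its arrival time.

### A. Basic Version

**Rationale:** Flows are chosen by lot and hold a cell for random terms. Terms of all lengths are available, but they are rare enough that the cell is usually free. A flow earns a new term by reaching a prescribed count. The rule gives every packet the same chance of earning its terms, whatever the arrival pattern of its flow.

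**Parameters:** Define the constants

$$\beta=\frac p2,\qquad B=\frac4{1-\beta},\qquad A=\frac{B+5}{1-r/\beta},\qquad D=3A^2 .$$

Since $\max\{r,1/2\}<\beta<1$, we have $B>8$ and $A>B+5$. Choose $z_*\ge8$ so that every $x\ge z_*$ satisfies

$$x^{1/\beta}\ge2x,\qquad D\log x\le x/2,\qquad x^{1/(2A)}\ge8(A\log x+2)^A. \tag{1}$$

For $j\ge0$, let

$$x_j=U^{\beta^j/A},\qquad s_j=\lceil U/x_j^A\rceil,\qquad q_j=x_j^B/U .$$

Then $s_0=1$, $s_j\le2U/x_j^A$, and $q_{j+1}=q_jx_j^{-4}$.

A cell has *levels* $1,\dots,\ell$, where $x_\ell\ge z_*$. By (1), $x_{j-1}\ge2x_j$ at these levels, and hence $s_0<s_1<\dots<s_\ell$.

**Data structure:** A *clock* is a nondecreasing map from times to the leaves, called *slots*, of a complete binary tree. A node *covers* a time if that time's slot lies in its subtree. Each level $j$ has a clock and its own copy of that clock's tree. Every node of this copy is *open* with probability $x_j^{-4}$, and every packet is *sampled* with probability $q_1$. All these coins are independent.

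An occupied cell records a flow ID, a count, a level $j$, and the time at which the flow entered level $j$.

**Insertion:** Suppose a packet arrives at time $t$. If the cell is occupied at level $j$, and no open node of level $j$ covers both the entry time and $t$, the term has expired and we clear the cell. Then there are three cases.

*Case 1:* The cell is empty. If the packet is sampled, we store its ID with count 1, and it enters level 1 at time $t$.

*Case 2:* The cell holds another flow. We do nothing.

*Case 3:* The cell holds this flow. We increment the count. If the count reaches $s_j$, we inspect the *lowest* node of level $j$ covering both the entry time and $t$:

- If the node is not open, we clear the cell.
- If it is open and $j<\ell$, the flow enters level $j+1$ at time $t$.
- If it is open and $j=\ell$, we *report* the flow and clear the cell.

Only the coins of nodes covering the current time need to be stored.

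### B. Adaptivity to Time Scale

Packet time gives a tree with $\Theta(\log U)$ layers. We can use it only while $x_j$ exceeds the number of layers. To go further, we need a clock that has far fewer slots but still advances regularly as the elephant's packets arrive. The reports of another cell provide one.

Clock 0 gives each packet its own slot. The stream has at most $U^p\le U^2$ packets, so $2^{\lceil2\log U\rceil}$ slots suffice. Given a target $z\ge z_*$, set $y_0=U$ and define successively

$$\theta_c=\max\{z,\ A\log y_c+2\},\qquad \ell_{c+1}=\max\{j:x_j\ge8\theta_c^A\},\qquad y_{c+1}=x_{\ell_{c+1}}.$$

Let $m$ be the first index with $\theta_{m-1}=z$. We run cells $1,\dots,m$ on the entire stream, with independent coins.

- Cell $c$ has $\ell_c$ levels. At level $j$ it uses clock $c'$, where $c'$ is the smallest index with $\theta_{c'}\le x_j$. Since $x_j\ge\theta_{c-1}$, we have $c'<c$.
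- Clock $c\ge1$ has $2^{\lceil A\log y_c\rceil}$ slots. It moves to the next slot after each report of cell $c$, and stops at its last slot.

The tree of every clock $c\ge0$ has at most $\theta_c$ layers. The reports of the bucket are those of cell $m$. In the degenerate case $U<z^D$, the bucket instead reports every packet.

## IV. Formal Analysis

### A. Performance of Sortition

We first analyze one cell with fixed clocks. Fix a flow $e$. We call the clocks *suitable* if, at every level $j$, the tree has at most $x_j$ layers and every slot contains at most $s_j$ packets of $e$.

For any packet $t$, let $t_j$ be the $s_j$-th packet of its flow, counting from $t_0=t$. When $t_j$ exists, the *home* $v_j(t)$ is the lowest node of level $j$ covering $t_{j-1}$ and $t_j$. Homes do not depend on the cell's coins.

For $1\le j\le\ell+1$, let $S_j(t)$ be the event that $t$ is sampled, $t_{j-1}$ exists, and $v_1(t),\dots,v_{j-1}(t)$ are open. If $t_{j-1}$ exists, then $\Pr\{S_j(t)\}=q_j$.

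An open home covers all times between its two endpoints, so it prevents expiry. Hence a packet $t$ that finds the cell empty starts a stay reaching level $j$ exactly when $S_j(t)$ holds. Reaching level $\ell+1$ means being reported at time $t_\ell$.

Let $M_j$ be the number of packets $t$ for which $t_{j-1}$ exists. These packets belong to flows of size at least $s_{j-1}$, so

$$M_j\le U^p/s_{j-1}^{\,r}\le Ux_{j-1}^{Ar}=Ux_j^{A-B-5}. \tag{2}$$

*Lemma 2:* With suitable clocks, each node of level $j$ is the home of at most $s_j$ packets of $e$.

*Proof:* If $v_j(t)$ is a leaf, its slot contains $t_{j-1}$. The map $t\mapsto t_{j-1}$ is injective, so suitability gives the bound. Otherwise, $t$ comes before the boundary between the node's two children, and $t_j$ comes after it. Thus $t$ is among the last $s_j$ packets of $e$ before that boundary. □

*Lemma 3:* Suppose the clocks are suitable. Let $x=x_\ell$ and $w=\lceil U/x\rceil$. Given any $2w$ consecutive packets of $e$, the cell reports $e$ at one of them with probability at least $1-14x^{-3}$.

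*Proof:* Let $W$ be the first $w$ of these packets. Since $s_\ell\le w$, each $t\in W$ has $t_\ell$ among the $2w$ packets. Write $S(t)=S_{\ell+1}(t)$ and $q=q_{\ell+1}$, so that $wq\ge x^{B-5}\ge x^3$.

Call $t$ *blocked* if the cell is occupied after the expiry check at time $t$. Let $Z$ count the packets $t\in W$ satisfying $S(t)$, and let $Y\le Z$ count those that are also not blocked. It suffices to bound $\Pr\{Y>0\}$.

*First moment.* Condition on $S(t)$. If $t$ is blocked, then a stay started by some $u<t$ is at some level $j$, and an open node of level $j$ covers both $u_{j-1}$ and $t$. There are two cases.

1) The node is not $v_j(t)$. Its coin is independent of $S(t)$, and at most $x_j$ nodes of level $j$ cover $t$. This case has probability at most $\sum_jx_j^{-3}\le2x^{-3}$.

2) The node is $v_j(t)$. Let $i\le j$ be the first level at which $v_i(t)$ covers $u_{i-1}$. This level is determined by $t$ and $u$, and $S_i(u)$ must hold. The homes of $u$ and $t$ differ at all earlier levels, so $S_i(u)$ is independent of $S(t)$. This case therefore has probability at most

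$$\sum_{i=1}^{\ell}q_i\,\bigl|\{u: v_i(t)\text{ covers }u_{i-1}\}\bigr|.$$

We sum the last bound over $t\in W$. Each time $u_{i-1}$ is covered by at most $x_i$ nodes, and each node is the home of at most $s_i$ packets of $W$ by Lemma 2. By (2), the sum is at most

$$\sum_iq_iM_ix_is_i\le2U\sum_ix_i^{-4}\le4wx^{-3}.$$

Together, the two cases give $E(Y)\ge wq(1-6x^{-3})$.

*Second moment.* Fix $t\in W$, and consider $u\in W\setminus\{t\}$. If $u$ shares no home with $t$, then $\Pr\{S(u)\mid S(t)\}=q$. If their first shared home is at level $i$, this probability is at most $\Pr\{S_i(u)\mid S(t)\}=q_i$, and Lemma 2 allows at most $s_i$ such packets $u$. Since $\sum_is_iq_i\le2\sum_ix_i^{-5}\le1$, we obtain $E(Z^2)\le wq(wq+2)$.

By the Cauchy–Schwarz inequality,

$$\Pr\{Y>0\}\ge\frac{E(Y)^2}{E(Z^2)}\ge(1-6x^{-3})^2\frac{wq}{wq+2}\ge1-14x^{-3}.$$ □

*Theorem 4:* Let $1<p<2$, $U\ge\max\{1,\|f\|_p\}$, $k\ge1$, and $z\ge\max\{z_*,D^2\log^{(k)}U\}$. The Sortition bucket uses at most $k$ cells and has the following properties.

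1) Every reported flow has size greater than $U/z^D$.

2) Any given flow $e$ with $f_e\ge U/z$ is reported at one of its first $\lceil U/z\rceil$ packets with probability at least $1-z^{-2}$.

*Proof:* If $U<z^D$, reporting every packet satisfies both properties. Assume $U\ge z^D$.

*Number of cells.* This assumption and (1) give $x_1\ge U^{1/(2A)}\ge8\theta_0^A$, so $\ell_1\ge1$. The maximality of $\ell_c$ and $\beta>1/2$ give

$$8\theta_{c-1}^A\le y_c\le(8\theta_{c-1}^A)^2,\qquad\text{and hence}\qquad \theta_c\le\max\{z,D\log\theta_{c-1}\}. \tag{3}$$

By (1), $\theta_c\le\max\{z,\theta_{c-1}/2\}$. In particular, $\theta_c$ is nonincreasing and every $\ell_c\ge1$.

For $L\ge1$, we have $D\log(D^2L)\le D^2\max\{1,\log L\}$. Induction using (3) thus yields $\theta_c\le\max\{z,D^2\log^{(c+1)}U\}$. Therefore $m\le k$.

*Property 1.* A reported flow has at least $s_{\ell_m}$ packets, and $s_{\ell_m}\ge U/(8z^A)^{2A}>U/z^D$.

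*Property 2.* Call clock $c\ge1$ *good* if every slot contains at most $8U/y_c$ packets of $e$. Fix the coins of cells $1,\dots,c-1$, and suppose their clocks are good.

We claim that the clocks used by cell $c$ are suitable. If level $j$ uses clock $c'$, the tree has at most $\theta_{c'}\le x_j$ layers. For $c'=0$, a slot contains at most one packet. For $c'\ge1$, minimality gives $x_j<\theta_{c'-1}$, so $8U/y_{c'}\le U/x_j^A\le s_j$. This proves the claim.

Apply Lemma 3 to cell $c$, with $x=y_c$. Divide the packets of $e$ into consecutive groups of $2w$ and a shorter remainder. Since $f_e\le U$, there are at most $x/2$ groups. All of them contain a report, except with probability $7x^{-2}$.

By (2), the expected number of reports of all flows is at most

$$q_{\ell_c+1}M_{\ell_c+1}\le x^{B-4+Ar}\le x^{A-9}.$$

Thus there are fewer than $x^A$ reports, except with probability $x^{-9}$, and then clock $c$ never runs out of slots. When both events hold, each slot contains at most $4w\le8U/x$ packets of $e$, so clock $c$ is good.

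By (3) and the halving of $\theta_c$, the total failure probability is at most

$$\sum_{c=1}^m8y_c^{-2}\le\frac18\sum_{c=0}^{m-1}\theta_c^{-2}\le z^{-2}.$$

For cell $m$, we have $2w\le4U/y_m\le U/z\le f_e$. Its first group therefore exists and contains the required report. □

### B. Lower Bound for All Buckets

In this part, $1<p\le2$. The elephant will appear in rounds, hidden among other candidates. The gaps between rounds shrink unpredictably, so a hold that reaches the next round is likely to outlast all the rounds. The bucket could avoid this by using its other cells to notice when a round passes. We make that task an instance of the same problem with one cell fewer.

*1) Construction of the Streams:* Fix an integer $s\ge1$ and integers $H_j,R_j\ge60$ for $1\le j\le k$, with

$$R_{j-1}\ge9(H_jR_j)^2\qquad(2\le j\le k). \tag{4}$$

A *pair of rank $j$* consists of two random streams of equal length: a *live* stream $L_j$ with one *marked* ID, and a *null* stream $N_j$. The marked ID may have no packets.

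At rank 0, $L_0$ consists of $s$ packets of the marked ID, and $N_0$ consists of $s$ distinct IDs. At rank $j\ge1$, write $H=H_j$ and $R=R_j$, and proceed as follows.

1) Place independent pairs of rank $j-1$, on disjoint sets of IDs, at positions $1,\dots,R2^{H+1}$. Group the positions into consecutive *blocks* of $R$, numbered from 1.

2) Draw fair bits $b_H,\dots,b_1$. For each $h$ with $b_h=1$, declare block number $\sum_{i\ge h}b_i2^i$ a *round*.

3) Form $N_j$ by concatenation, taking the live stream at positions inside rounds and the null stream elsewhere. The marked ID $c_u$ at a position $u$ inside a round is a *candidate*.

4) In each round, choose one of the $R$ candidates uniformly and independently. Form $L_j$ from $N_j$ by renaming all chosen candidates to one new ID, which is the marked ID.

*2) Indistinguishability:*

*Lemma 5:* Let $\delta_0=0$ and $\delta_j=3/R_j$ for $j\ge1$. For every deterministic $j$-cell bucket, with probability at least $1-\delta_j$, the responses on $L_j$ and $N_j$ are identical and the run on $L_j$ ends without holding the marked ID.

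*Proof:* We may assume that no two cells hold the same ID, since the control state can simulate duplicates. We use induction on $j$. The case $j=0$ is immediate.

For $j\ge1$, call the run on $N_j$ the *true run*. Let $E_u$ be the event that position $u$ is in a round and the true run holds $c_u$ at the end of that position. The *shadow run* of $u$ follows the true run through position $u$, and reads the null stream at every later position.

*Step 1: Holding a candidate hides later rounds.* Suppose that $c_u$ is held at the start of a later position $v$ inside a round. No stored ID matches any packet at $v$. Consider the $(j-1)$-cell bucket that simulates the other cells from this moment, treats their old contents as never matching, and stops acting when $c_u$ is dropped. This bucket is independent of the pair at $v$. The induction hypothesis applies to it and fails with probability at most $\delta_{j-1}$.

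Let $F_u$ be the event that such a failure occurs for $u$ and some $v$. At most $HR$ positions are in rounds. Conditioning on the bits and using (4), we get

$$\sum_u\Pr\{F_u\}\le(HR)^2\delta_{j-1}\le1/3. \tag{5}$$

On $E_u\setminus F_u$, induction over the later positions gives two facts.

(a) The true run and the shadow run have the same responses until $c_u$ is dropped. They therefore drop it at the same time, or both never drop it.

(b) If the true run still holds $c_u$ at the end of a later position $v$ inside a round, it does not hold $c_v$ then.

Call $c_u$ *carried* if the true run holds it when the next round begins, or at the end of $N_j$ if there is no next round. Call it *kept* if the true run holds it at the end of the last round. Both imply $E_u$, since $c_u$ never appears after position $u$. By (b), the events $\{c_u\text{ kept}\}\setminus F_u$ are pairwise disjoint.

*Step 2: Few candidates are carried.* Fix a position $u$ that can lie in a round, and let $2^h$ be the largest power of two dividing its block number. Whether $u$ is in a round depends only on $b_H,\dots,b_h$. If it is, these bits also determine all earlier rounds. Condition on these bits and on all pairs of rank $j-1$, with values for which $E_u$ holds. The shadow run is now fixed, while $b_{h-1},\dots,b_1$ remain fair.

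Let $d$ be the number of blocks after $u$'s block at whose end the shadow run still holds $c_u$. Set $d=-1$ if it does not hold $c_u$ at the end of $u$'s own block. Let $g$ be the largest index below $h$ with $b_g=1$, or 0 if there is none. Since $\Pr\{g\le i\}=\min\{1,2^{i+1-h}\}$ for $i\ge0$, we have

$$\Pr\{g\le i+1\}\le2\Pr\{g\le i\}\qquad(i\ge0). \tag{6}$$

If there is a next round, then $2^g-1$ blocks separate it from $u$'s block. The last round ends at most $2^{g+1}-2$ blocks after the end of $u$'s block. By (a), outside $F_u$,

$$c_u\text{ carried}\ \Rightarrow\ d\ge2^g-1,\qquad\qquad d\ge2^{g+1}-2\ \Rightarrow\ c_u\text{ kept}.$$

Both implications also hold for $g=0$. Moreover,

$$\Pr\{d\ge2^g-1\}\le2\Pr\{d\ge2^{g+1}-2\}. \tag{7}$$

For $d=-1$, both sides of (7) are zero. Otherwise, let $i\ge0$ be the largest integer with $2^{i+1}-2\le d$. The right event is $g\le i$, and the left event implies $g\le i+1$. So (7) follows from (6).

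Removing the conditioning, we obtain

$$\Pr\{c_u\text{ carried}\}\le3\Pr\{F_u\}+2\Pr\bigl\{\{c_u\text{ kept}\}\setminus F_u\bigr\}.$$

By (5) and disjointness, the expected number of carried candidates is at most 3.

*Step 3: The renaming goes unnoticed.* The choices that define $L_j$ are independent of the true run. Hence some chosen candidate is carried with probability at most $3/R$. If none is, each chosen candidate leaves the bucket before the next one appears, so the renaming changes no response. The last one also leaves before the stream ends. □

*3) Sizes of the Flows:* Let $X_j$ be the size of the marked flow in $L_j$, and let $\mu_j=E(X_j)$. Let $\phi_j\mu_j^p$ be the expected sum of the $p$-th powers of all flow sizes in $N_j$. Every unmarked flow of $L_j$ is a flow of $N_j$ with the same size.

*Lemma 6:* We have $\mu_0=s$ and $\phi_0=s^{-r}$. For $j\ge1$, we have $\mu_j=\mu_{j-1}H_j/2$ and $\mathrm{Var}(X_j)\le3\mu_j^2/H_j$. If $\phi_{j-1}\le2^{-H_j}$, then $\phi_j\le8R_jH_j^{-r}$.

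*Proof:* The claims at rank 0 are immediate. The variable $X_j$ is a sum of a $\mathrm{Binomial}(H_j,1/2)$ number of independent copies of $X_{j-1}$. This gives the mean. It also shows that $\nu_j=\mathrm{Var}(X_j)/\mu_j^2$ satisfies $\nu_0=0$ and $\nu_j=(2\nu_{j-1}+1)/H_j\le3/H_j$. In particular, $E(X_j^p)\le E(X_j^2)^{p/2}\le2\mu_j^p$.

The stream $N_j$ has $R_j2^{H_j+1}$ positions and, in expectation, $H_jR_j/2$ candidates. Therefore

$$\phi_j\le(2/H_j)^p\,R_j\left(2^{H_j+1}\phi_{j-1}+H_j\right).$$

If $\phi_{j-1}\le2^{-H_j}$, the last factor is at most $2H_j$, which gives the claim. □

*Theorem 7:* For every $1<p\le2$, there is a constant $c_p>0$ with the following property. If $k\ge1$ and

$$1<K\le c_p(\log^{(k)}T)^{p-1},$$

then every randomized $k$-cell bucket outputs the elephant with probability less than $0.1$ on some $(p,T,K)$-dominated stream.

*Proof:* Let $\kappa=\lceil2/r\rceil$ and $c_p=1/(8\cdot10^5\kappa)$. Set $R_k=60$ and $H_k=\lfloor\log^{(k)}T/(4\kappa)\rfloor$. The assumption gives $H_k\ge H_k^r\ge10^5K$. For $j=k,\dots,1$, set

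$$H_{j-1}=2^{\kappa H_j},\qquad R_{j-1}=9H_j^4 .$$

Then $R_j\le H_j$ for all $j$, so (4) holds.

If $\log^{(j)}T\ge4\kappa H_j$, then $\log^{(j-1)}T\ge H_{j-1}^4\ge4\kappa H_{j-1}$. Descending from $j=k$ gives $T\ge H_0^4$. Since $H_{j-1}\ge H_j^2$, the product $P=\prod_{j=1}^k(H_j/2)$ is at most $H_0$. Choose $s=\lceil2T/P\rceil$. Then $s\ge H_0$ and $2T\le\mu_k\le3T$.

We now apply Lemma 6 at each rank. Initially, $\phi_0\le H_0^{-r}\le2^{-H_1}$. Inductively, for $2\le j\le k$,

$$\phi_{j-1}\le8R_{j-1}H_{j-1}^{-r}\le72H_j^4\,2^{-2H_j}\le2^{-H_j}.$$

Hence $\phi_k\le480H_k^{-r}$. By Markov's inequality, with probability at least $0.95$, the unmarked flows of $L_k$ satisfy

$$\sum f_i^p\le20\cdot480\,H_k^{-r}(3T)^p\le T^p/K .$$

By Chebyshev's inequality, $\Pr\{X_k<T\}\le12/H_k<0.01$. Thus $L_k$ is dominated by its marked flow with probability at least $0.94$.

Lemma 5 applies to every fixing of the bucket's coins. The bucket therefore ends holding the marked ID with probability at most $3/60=0.05$. On some dominated stream, its success probability is at most $0.05/0.94<0.1$. □

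## V. Applications

**Elephant Selection:** We first match the iterated logarithm of Theorem 7 for every number of cells.

*Theorem 8:* For every $1<p<2$, there is a constant $C$ such that, for all $k,T\ge1$, a $k$-cell bucket solves $(p,T,K)$-selection whenever $K\ge(C\log^{(k)}T)^C$.

*Proof:* Run Sortition with $U=2T$ and $z=\max\{z_*,D^2\log^{(k)}U\}$. At the bucket's first report, keep the reported ID and ignore the rest of the stream. Since $\log^{(k)}(2T)\le2\log^{(k)}T$, taking $C=z_*+2D^2$ ensures $K\ge z^{2D}$.

Apply Theorem 4 to the prefix ending at the elephant's $T$-th packet. Its $\ell_p$ norm is at most $U$. Every other flow has size at most $TK^{-1/p}<U/z^D$, so it is not reported in this prefix. The elephant is reported in the prefix with probability at least $1-z^{-2}$. □

**Flow Size Estimation and Heavy Hitter Detection:** The clocks serve all flows at once, so their cost is additive.

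*Theorem 9:* Let $1<p<2$ and $0<\epsilon\le1/2$, and suppose $U\ge\max\{1,\|f\|_p\}$ is given. A bucket with $\log^*U+\epsilon^{-O(1)}$ cells gives estimates such that, with probability at least $3/4$, every flow satisfies $f_i-\epsilon U\le\hat f_i\le f_i$.

*Proof:* Apply Theorem 4 with $k=\max\{1,\log^*U\}$ and $z=\max\{z_*,D^2,2/\epsilon\}$. Give each reported flow a permanent cell, and count its packets from its first report on. Estimate every other flow as 0.

By property 1, at most $z^{pD}$ permanent cells are needed. Flows smaller than $\epsilon U$ satisfy the bound automatically. There are at most $\epsilon^{-p}\le z^2/4$ other flows. By property 2, each of them loses more than $\epsilon U$ packets with probability at most $z^{-2}$. □

**Bucket Size:** Finally, we obtain the optimal number of cells at any fixed margin.

*Theorem 10:* Fix $1<p<2$ and $K>1$. The least number of cells with which a bucket solves $(p,T,K)$-selection is $\log^*T\pm O_{p,K}(1)$.

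*Proof:* If $k$ cells suffice, Theorem 7 gives $\log^{(k)}T<(K/c_p)^{1/r}$. Hence $k\ge\log^*T-O_{p,K}(1)$.

Conversely, use Theorem 9 with $U=2T$ and $\epsilon=(1-K^{-1/p})/4$. Keep the first flow whose estimate exceeds $TK^{-1/p}$. Only the elephant can do so. On the prefix ending at its $T$-th packet, its estimate reaches $T-2\epsilon T>TK^{-1/p}$ with probability at least $3/4$. □

## VI. Conclusion

We have determined how far the eviction rule of one Elastic bucket can be improved for selecting an $\ell_p$-dominant flow, when $1<p<2$ and the size threshold $T$ is known. At a fixed margin, deterministic voting needs polynomially many cells, while the best randomized rule needs $\log^*T\pm O(1)$. The additional cells serve as clocks that tell one another when to release a flow, and the lower bound shows that no equality-testing bucket can do without them.

Three questions remain open: the exact exponent of $\log^{(k)}T$ in the margin, whether the upper bound holds without a known threshold, and whether $O(\log^*T)$ cells suffice for $p=2$.
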